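\documentclass[11pt,a4paper,reqno]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{coro}[theo]{Corollary}
\newtheorem{lemme}[theo]{Lemma}
\theoremstyle{remark}
\newtheorem{ass}[theo]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\eps}{\varepsilon}

\title{Exact regularity of the stationary density\\ for Markovian Hawkes-diffusion networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a scalar, uniformly elliptic, dissipative diffusion $X$ whose bounded jumps are triggered by a stable multivariate nonlinear Hawkes process. The kernels are signed sums of exponential and Erlang functions, so that the memory is a finite-dimensional Markov process $Y$. The link functions are smooth and bounded away from zero. We prove that the stationary law of $(X,Y)$ has a density, which answers a question of Amorino, Dion-Blanc, Gloter and Lemler, and we determine its regularity. For a set $S$ of components, let $\kappa(S)$ be the exponential decay rate of the probability that $S$ stays silent. Let $\tr(S)$ and $\bar\beta(S)$ be the sum and the maximum of the decay rates of its memory variables. For $1\le p<\infty$, the density is of class $W^{k,p}$ in $y$ if and only if $\kappa(S)>(1-1/p)\tr(S)+k\bar\beta(S)$ for every nonempty $S$. With $p=\infty$, the same inequalities characterize the class $C^k$. For linear processes, $\kappa$ is given by a fixed point equation. We obtain a similar criterion for the intensity vector of linear exponential networks in which each component acts on its targets with distinct decay rates. For smooth mixing systems with a continuous density, we deduce convergence rates for kernel estimators.
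\end{abstract}

\section{Introduction}

This paper concerns the long-run distribution of the solution of
\begin{equation}\label{eq:X}
\dd X_t=b(X_t)\,\dd t+\sigma(X_t)\,\dd W_t+\sum_{j=1}^M a_j(X_{t-})\,\dd N^j_t ,
\end{equation}
where $N=(N^1,\dots,N^M)$ is a nonlinear Hawkes process and $W$ is an independent Brownian motion. Dion, Lemler and L\"ocherbach \cite{DLL} proposed such equations for the membrane potential of a neuron receiving spikes from a network. With exponential or Erlang kernels, the intensity $\lambda$ of $N$ is a function of a piecewise deterministic Markov process (PDMP) $Y$ in some $\R^D$. We study the stationary law $\pi$ of $Z=(X,Y)$.

Nonparametric inference on $\pi$ starts from the premise that it has a smooth density. This premise is hard to check. The process $Y$ has no Brownian part and its jump sizes are deterministic, so any smoothness in $y$ must come from the jump times. Meanwhile, the flow between jumps contracts volumes and builds up singularities. We determine the exact balance between these two effects.

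\paragraph{Related works.}
Amorino, Dion-Blanc, Gloter and Lemler \cite{ADGL} estimate $\pi$ for one linear component, with baseline $\xi$ and kernel $\alpha e^{-\beta t}$. They assume that a density exists and is H\"older, and they leave its existence as an open question \cite[Section 2]{ADGL}. Their rates depend on the H\"older exponent in the intensity variable, and they are slower at the baseline. That special role of the baseline is our starting point.

Local lower bounds on the transition kernel of $Z$ are proved in \cite{DLL}. Cacitti-Holland, Denis and Popier \cite{CDP} extend the jump-time calculus of Carlen and Pardoux \cite{CP} to Hawkes processes. They obtain conditional absolute continuity at a fixed time for equations without Brownian noise. Kanazawa and Sornette \cite{KS} derive power laws for the stationary intensity of nearly critical linear processes by field-theoretic methods. When $N$ is Poisson, the law of $Y$ is operator-self-decomposable. Its absolute continuity is then classical \cite{Yam}, and so is its exact smoothness for $D=1$ \cite{SY}. These results rest on infinite divisibility, which is not available for nonlinear Hawkes processes.

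For PDMPs obtained by random switching, regularity is well understood in dimension one \cite{BHM,Hahn}, and precise conditions are known for particular two-dimensional systems \cite{BHLM,BT2}. In arbitrary dimension, under H\"ormander-type conditions, Bena\"im and Tough \cite{BT1} prove $C^k$ regularity for fast enough switching. They also prove blow-up when a jump rate does not exceed a rate of volume contraction. Bena\"im and Bichard \cite{BB} give a quantitative sufficient condition for two linear vector fields. For particle systems with resets, L\"ocherbach \cite{Loc} obtains finite smoothness by comparing the total jump rate with the growth of the inverse flow. We know of no necessary and sufficient criterion for Hawkes networks, with or without a diffusion.

\paragraph{Our contribution.}
We work under Assumptions \ref{ass:mem}--\ref{ass:X}. They require real decay rates, smooth links bounded away from zero, the usual spectral stability condition, and a Lipschitz, uniformly elliptic, dissipative diffusion with bounded jumps. Inhibition is allowed, and $M$ and $D$ are arbitrary.

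For $S\subset[M]:=\{1,\dots,M\}$, we introduce the \emph{silence exponent}
\begin{equation}\label{eq:kappa}
\kappa(S)=-\lim_{t\to\infty}\frac1t\log\PP\big(N^j(0,t]=0\text{ for all }j\in S\big).
\end{equation}
While $S$ is silent, its memory variables lose volume at a rate $\tr(S)$, and their fastest direction shrinks at a rate $\bar\beta(S)$. Set
\begin{equation}\label{eq:sp}
s_p=\min_{\emptyset\ne S\subset[M]}\frac{\kappa(S)-(1-1/p)\tr(S)}{\bar\beta(S)},\qquad 1\le p\le\infty .
\end{equation}
Theorems \ref{th:main} and \ref{th:joint} show that $\pi$ has a density and that, for every $x$, every integer $k\ge0$ and $1\le p<\infty$,
\[
\pi(x,\cdot)\in W^{k,p}(\R^D)\iff k<s_p,\qquad\qquad \pi(x,\cdot)\in C^k(\R^D)\iff k<s_\infty .
\]
The cases $k=s_p$ and $k=s_\infty$ are included. If the coefficients of \eqref{eq:X} are smooth and the jump maps are diffeomorphisms (Assumption \ref{ass:smooth}), the second equivalence holds jointly in $(x,y)$. Theorem \ref{th:int} gives an exact criterion for the vector of inputs to the link functions, for nonnegative exponential kernels with distinct decay rates in each column. For linear processes this vector is the intensity minus the baseline.

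In the model of \cite{ADGL} we find $s_p=\xi/\beta-1+1/p$. Hence the H\"older exponent in their rates cannot exceed $\xi/\beta-1$, whatever the coefficients, and the density is unbounded when $\xi<\beta$. For smooth, exponentially mixing networks with $s_\infty>0$, we show that a kernel estimator has mean squared error $O(T^{-2s_\infty/(2s_\infty+D-1)+\eps})$ at every point with $y\neq0$.

Two probabilistic results underlie these statements. The first evaluates, up to constant factors, the probability that each component is silent during a period of its own prescribed length. The second shows that such silences are essentially the only source of high frequencies in $\pi$.

\paragraph{Outline of the paper.}
Section \ref{sec:model} sets out the model. Section \ref{sec:reg} states the regularity theorems, and Section \ref{sec:int} treats the intensity vector and kernel estimation. The probabilistic results are stated in Section \ref{sec:prob}, and Section \ref{sec:ex} works out examples. Sections \ref{sec:proofs} and \ref{sec:tech} contain the proofs of the main and of the technical results.

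\section{Model and assumptions}\label{sec:model}

Write $\R^D=\R^{d_1}\times\dots\times\R^{d_M}$ and $y=(y^1,\dots,y^M)$, with $d_j\ge1$. Let $B$ be block diagonal with blocks $B_j$ of size $d_j$. Let $c_j\in\R^{d_j}$, also regarded as a vector of $\R^D$, and let $w_i\in\R^D$. The memory and the intensities are given by
\begin{equation}\label{eq:Y}
\dd Y_t=-BY_t\,\dd t+\sum_{j=1}^M c_j\,\dd N^j_t,\qquad \lambda^i_t=f_i(Y_{t-}),\qquad f_i(y)=\phi_i(\langle w_i,y\rangle).
\end{equation}
Thus $N$ is a Hawkes process with links $\phi_i$ and kernels $h_{ij}(t)=\langle w_i,e^{-tB}c_j\rangle$. We construct it by thinning Poisson random measures. These measures, $W$ and $Z_0$ are independent. We put $\bar N=\sum_jN^j$ and $\N=\{0,1,\dots\}$.

\begin{ass}\label{ass:mem}
For each $j$, the eigenvalues of $B_j$ are real and positive, and the vectors $c_j,B_jc_j,\dots,B_j^{d_j-1}c_j$ span $\R^{d_j}$.
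\end{ass}

All kernels that are finite linear combinations of functions $t^le^{-\beta t}$ have such a representation. For each rate $\beta$ occurring in column $j$, let $Y^j_t$ contain the variables $\int_{-\infty}^t (t-s)^le^{-\beta(t-s)}\dd N^j_s$, with $l$ running from $0$ to the highest power needed. Without the spanning condition, a stationary $Y^j$ would be confined to a proper subspace.

\begin{ass}\label{ass:link}
Each $\phi_i$ is $C^\infty$ with bounded derivatives of every order $\ge1$, and $\inf\phi_i>0$. Moreover $\phi_i(u)\le C+L_i|u|$, where the matrix $\Gamma=(L_i\int_0^\infty|h_{ij}|)_{i,j}$ has spectral radius less than one.
\end{ass}

The last condition is that of \cite{BM}, with growth constants in place of Lipschitz constants. Bounded links satisfy it with $L_i=0$. Subcritical \emph{linear} processes are covered as well. For them $h_{ij}\ge0$, $\phi_i(u)=\xi_i+u$ for $u\ge0$ with $\xi_i>0$, and $L_i=1$. Negative arguments do not occur in the stationary regime, so $\phi_i$ can be extended to them as the assumption requires.

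\begin{ass}\label{ass:X}
The functions $b,\sigma,a_j$ are Lipschitz, the $a_j$ are bounded, and $0<\inf\sigma\le\sup\sigma<\infty$. For some $\rho>0$ we have $xb(x)\le C-\rho x^2$.
\end{ass}

These three assumptions are in force throughout. The next one is used only where it is mentioned.

\begin{ass}\label{ass:smooth}
The functions $b,\sigma,a_j$ are $C^\infty$ with bounded derivatives of every order $\ge1$, and $\inf(1+a_j')>0$ for each $j$.
\end{ass}

The process $Z$ is Feller, so the moment bounds of Lemma \ref{l:mom} and the Krylov--Bogoliubov theorem provide a stationary law. We fix any such law $\pi$, and $\PP$ refers to $Z_0\sim\pi$. We write $\PP_y$ for the law of $(N,Y)$ started at $Y_0=y$. Positive constants $c,C$ may change from line to line.

Let $p_t(z,x)$ be the transition density of \eqref{eq:X} without jumps. By the two-sided Gaussian estimates of \cite[Theorem 1.2]{MPZ}, it is continuous in $(z,x)$, and
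\begin{equation}\label{eq:heat}
p_t(z,x)\le Ct^{-1/2}\quad(0<t\le1),\qquad \inf_{|z|,|x|\le R}p_1(z,x)>0\quad(R>0).
\end{equation}
Let $\omega$ be a finite configuration of typed points in $(0,1)$, with last point $t$ (take $t=0$ if $\omega$ is empty). Given $X_0=z$ and $N|_{(0,1]}=\omega$, the variable $X_1$ has the density
\[
\bar p(z,x;\omega)=\E\big[p_{1-t}(X_t,x)\mid X_0=z,\ N|_{(0,1]}=\omega\big].
\]
We define the \emph{section} of $\pi$ at $x$ by
\begin{equation}\label{eq:sec}
\pi_x(\dd y)=\E\big[\bar p(X_0,x;N|_{(0,1]});\ Y_1\in\dd y\big].
\end{equation}
It is defined for every $x$, and $\pi(\dd x,\dd y)=\pi_x(\dd y)\,\dd x$.

\section{Regularity of the invariant distribution}\label{sec:reg}

\subsection{Silence exponents}

For $\emptyset\neq S\subset[M]$, let $\tr(S)=\sum_{j\in S}\tr B_j$, and let $\bar\beta(S)$ be the largest eigenvalue of the matrices $B_j$, $j\in S$. Theorem \ref{th:sil} shows that the limit \eqref{eq:kappa} exists, is positive and finite, and does not depend on the choice of $\pi$. The function $\kappa$ is nondecreasing, with $\kappa(\emptyset)=0$ and $\kappa([M])=\sum_i\phi_i(0)$. For a proper subset, it accounts for the influence of the components that remain active.

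\begin{prop}\label{p:lin}
For a linear Hawkes process, $\kappa(S)=\sum_i\xi_ir_i$, where $r$ is the unique solution in $[0,1]^M$ of
\[
r_j=1\quad(j\in S),\qquad r_j=1-\exp\Big(-\sum_i\Gamma_{ij}r_i\Big)\quad(j\notin S).
\]
\end{prop}

\subsection{Sobolev and H\"older regularity}

The exponents $s_p$ are defined by \eqref{eq:sp}. For non-integer $s>0$, $C^s_b$ denotes the H\"older space of order $s$ with bounded derivatives up to order $\lfloor s\rfloor$.

\begin{theo}\label{th:main}
Under Assumptions \ref{ass:mem}--\ref{ass:X}, let $\nu$ be the stationary law of $Y$, or the section $\pi_x$ at any $x\in\R$. Then $\nu$ has a density $g$, and the following hold for every $k\in\N$.
\begin{enumerate}
\item[(i)] For $1\le p<\infty$, $g\in W^{k,p}(\R^D)$ if and only if $k<s_p$.
\item[(ii)] $g$ has a version in $C^k(\R^D)$ if and only if $k<s_\infty$.
\item[(iii)] For non-integer $s>0$, $g$ has a version in $C_b^s(\R^D)$ if $s<s_\infty$, and no version in $C^s_{\rm loc}(\R^D)$ if $s>s_\infty$. If $s_\infty<0$, then $g\notin L^\infty_{\rm loc}(\R^D)$.
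\end{enumerate}
\end{theo}

\begin{theo}\label{th:joint}
Under Assumptions \ref{ass:mem}--\ref{ass:X}, $\pi$ is absolutely continuous on $\R^{1+D}$. It has a continuous density if and only if
\[
\kappa(S)>\tr(S)\qquad\text{for every nonempty }S\subset[M],
\]
and this density is then bounded. If Assumption \ref{ass:smooth} also holds, $\pi$ has a density in $C^k(\R^{1+D})$ if and only if $k<s_\infty$. Under that assumption, $\sup_x\|\partial_x^m\pi(x,\cdot)\|_{C^s_b}<\infty$ for all $m\in\N$ and all non-integer $s\in(0,s_\infty)$.
\end{theo}

\subsection{Comments}

\paragraph{On the smoothness assumptions used in statistics.}
Since $s_\infty<\infty$, the density is never $C^\infty$. Its regularity in $y$ does not depend on $b$, $\sigma$ or the $a_j$. We shall also see that each $Y^j$ lives in a half-space whose boundary contains the origin. A continuous density therefore vanishes wherever some $y^j=0$.

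\paragraph{On the scope of the results.}
The statements concern regularity on the whole space, including across the boundary of the support, as does the H\"older assumption of \cite{ADGL}. The density may be smoother near a particular point. We do not decide boundedness when $s_\infty=0$, nor H\"older regularity of order exactly $s_\infty$. Oscillating kernels and links that vanish are not covered.

\section{The intensity vector and kernel estimation}\label{sec:int}

\subsection{Invariant density of the intensity}

Let $U_i=\langle w_i,Y_0\rangle$, so that $\lambda^i_0=\phi_i(U_i)$ almost surely. The vector $U$ may have lower dimension than $Y$, and its regularity then involves silences of different lengths for different components. For $\tau\in\R_+^M$ put
\begin{equation}\label{eq:K}
\KK(\tau)=\int_0^\infty\kappa(S_t)\,\dd t,\qquad S_t=\{j:\tau_j>t\}.
\end{equation}
This is the Choquet integral of $\tau$ with respect to $\kappa$. It is Lipschitz and positively homogeneous.

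\begin{theo}\label{th:int}
Suppose that Assumptions \ref{ass:link} and \ref{ass:X} hold with $h_{ij}(t)=\alpha_{ij}e^{-\beta_{ij}t}$, where $\alpha_{ij}\ge0$ and $\beta_{ij}>0$. Suppose that $(\alpha_{ij})$ has no zero row or column and that, for each $j$, the rates $\beta_{ij}$ with $\alpha_{ij}>0$ are distinct. For $u\in\R_+^M$ set $\tau_j(u)=\max\{u_i/\beta_{ij}:\alpha_{ij}>0\}$.

For $(k_1,\dots,k_M)\in\N^M$, the distributional derivative $\partial_1^{k_1}\cdots\partial_M^{k_M}$ of the law of $U$ is a continuous function on $\R^M$ if and only if
\begin{equation}\label{eq:crit}
\KK(\tau(u))>\sum_{i=1}^M(1+k_i)u_i\qquad\text{for all }u\in\R_+^M\setminus\{0\}.
\end{equation}
The pair $(X_0,U)$ has a continuous density if and only if \eqref{eq:crit} holds with all $k_i=0$.
\end{theo}

\subsection{Rate of convergence of the kernel estimator}

Let $K$ be a bounded function supported in $[-1,1]$ with integral one, and let $K_h=h^{-1}K(\cdot/h)$. When $Z$ is observed on $[0,T]$, the estimator of \cite{ADGL} extends to networks as
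\[
\widehat\pi(x^*,y^*)=\frac1T\int_0^TK_{h_x}(x^*-X_t)\prod_{l=1}^DK_{h_y}\big(y_l^*-(Y_t)_l\big)\,\dd t .
\]

\begin{coro}\label{c:rate}
Suppose that Assumptions \ref{ass:mem}--\ref{ass:smooth} hold, that $s_\infty>0$, and that $Z$ is exponentially $\beta$-mixing. Fix $x^*\in\R$, $y^*\ne0$ and $\eps>0$. For a kernel with enough vanishing moments and suitable bandwidths,
\[
\E\big[(\widehat\pi(x^*,y^*)-\pi(x^*,y^*))^2\big]=O\Big(T^{-\frac{2s_\infty}{2s_\infty+D-1}+\eps}\Big)\qquad(T\to\infty).
\]
\end{coro}

Sufficient conditions for the mixing hypothesis, with exponential kernels, are given in \cite[Theorem 3.10]{DLL}. At the excluded value $y^*=0$ the density is zero. We do not claim that the rate is minimax.

\section{Probabilistic results}\label{sec:prob}

We begin with moment bounds. Write $\langle x\rangle=(1+x^2)^{1/2}$.

\begin{lemme}\label{l:mom}
There are a norm $\ell$ on $\R^D$ and $\gamma,\eta\in(0,1)$ such that $\ell(e^{-tB}y)\le e^{-\gamma t}\ell(y)$ for $t\ge0$, and $V=e^\ell$ satisfies
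\begin{equation}\label{eq:lyap}
\E_y\big[V(Y_1)e^{\eta\bar N_1}\big]\le CV(y)^{1-\eta}.
\end{equation}
For every $n\ge1$ and every initial law,
\begin{equation}\label{eq:Xmom}
\E\big[\langle X_t\rangle^n\mid Z_0,N\big]^{1/n}\le e^{-\rho t}\langle X_0\rangle+C_n+C\int_0^te^{-\rho(t-s)}\dd\bar N_s .
\end{equation}
Moreover $\sup_{n\in\N}\E_yV(Y_n)\le CV(y)$. In the stationary regime, $V(Y_0)$ and $e^{\eta\bar N_1}$ are integrable and $\sup_{t\le1}|X_t|$ has all moments.
\end{lemme}

From now on, for $\tau\in\N^M$ we write $H=\max_j\tau_j$.

\begin{theo}\label{th:sil}
For nonempty $S$, the limit \eqref{eq:kappa} exists in $(0,\infty)$ and is the same for all stationary solutions of \eqref{eq:Y}. Uniformly in $\tau\in\N^M$,
\begin{equation}\label{eq:sil}
ce^{-\KK(\tau)}\le\PP\big(N^j(H-\tau_j,H]=0\text{ for all }j\big)\le Ce^{-\KK(\tau)} .
\end{equation}
If $\nu$ is the law of $Y_0$ or a fixed section $\pi_x$, then for some $c,C_0>0$ and all $\tau\in\N^M$,
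\begin{equation}\label{eq:mass}
\nu(E_\tau)\ge ce^{-\KK(\tau)},\qquad E_\tau:=\{y:|e^{\tau_jB_j}y^j|\le C_0\text{ for all }j\}.
\end{equation}
\end{theo}

These bounds contain no subexponential factor, which is what settles the cases of equality in Theorem \ref{th:main}. The proof compares likelihoods for different initial intensities, as does \cite[Lemma 5.2]{ADGL}. That lemma loses a factor $e^{\eps t}$. We avoid this loss by first working along a sequence of record times.

The upper bounds apply to a class of weighted laws of $Y$. Call a nonnegative function $\Xi$ of configurations on $(0,1]$ an \emph{envelope} if $\E_y[\Xi(N|_{(0,1]})^{3/2}]\le C(1+|y|)^C$. For measurable $\Theta$ with $|\Theta(z,\omega)|\le\Xi(\omega)$, set
\[
\nu_\Theta(\dd y)=\E\big[\Theta(X_0,N|_{(0,1]});\ Y_1\in\dd y\big].
\]
The choice $\Theta=1$ gives the law of $Y$. The next lemma shows that the sections and their derivatives in $x$ are also of this form.

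\begin{lemme}\label{l:env}
Let $m=0$, or let $m\in\N$ under Assumption \ref{ass:smooth}. Then $\bar p(z,\cdot\,;\omega)$ is $C^m$, and there is an envelope $\Xi$ with $|\partial_x^l\bar p(z,x;\omega)|\le\Xi(\omega)$ for all $l\le m$ and all $z,x$.
\end{lemme}

Let $\FF\nu(\zeta)=\int e^{i\langle\zeta,y\rangle}\nu(\dd y)$. Given $c_0>0$, define the frequency regions
\[
\Omega_\tau=\big\{\zeta\in\R^D:\ |e^{-\tau_jB_j^\top}\zeta^j|\ge c_0\text{ for every }j\text{ with }\tau_j\ge1\big\}.
\]

\begin{theo}\label{th:dec}
Fix an envelope $\Xi$ and $c_0,\eps,A>0$. There is $C$ such that, for all $|\Theta|\le\Xi$ and all $\tau\in\N^M$, we can write $\nu_\Theta=\nu'+\nu''$ with
\[
\sup_{\Omega_\tau}|\FF\nu'|\le Ce^{-AH},\qquad\int(1+|y|)\,|\nu'|(\dd y)\le C,\qquad\|\nu''\|_{\rm TV}\le Ce^{-\KK(\tau)+\eps H}.
\]
In particular, $\sup_{\Omega_\tau}|\FF\nu_\Theta|\le Ce^{-\KK(\tau)+\eps H}$.
\end{theo}

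Here is the idea. For $\zeta\in\Omega_\tau$, a jump of type $j$ whose age is well below $\tau_j$ gives a rapidly varying contribution to $\langle\zeta,Y\rangle$. We integrate over this one jump time with all others fixed, in the spirit of \cite{CP,Loc,ADGL}. This can fail in two ways. The phase may be stationary, or the jump may be close to another one, and the likelihood is not smooth when two jumps cross. We show that, outside a negligible event, only boundedly many short cells are spoiled in either way. Discarding them does not change the exponent of a silence. Boundary terms are removed by a smooth random selection of the jumps, a device also used in \cite{BT1}.

\section{Examples}\label{sec:ex}

\paragraph{One linear component.}
Take $M=D=1$, $Y=\lambda-\xi$, $B=\beta$ and $c_1=\alpha\in(0,\beta)$. This is the model of \cite{ADGL}, here with uniform ellipticity and strict dissipativity. Then $\kappa(\{1\})=\xi$, so
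\[
s_p=\xi/\beta-1+1/p .
\]
The pair $(X,\lambda)$ always has a density, which is continuous if and only if $\xi>\beta$. The hypothesis of \cite[Assumption 3.2]{ADGL}, that $\pi$ is H\"older of order $\beta_2$ in the intensity variable, requires $\beta_2\le\xi/\beta-1$ and forces the density to vanish at the baseline. The simulations of \cite{ADGL} use $\xi/\beta=1/4$. For that value, the density of $\lambda$ and the sections of $\pi$ lie in $L^p$ exactly for $p<4/3$.

\paragraph{A singularity that no single memory variable shows.}
Take two linear components with common baseline $\xi$, scalar memories, and $h_{ij}(t)=\theta\beta e^{-\beta t}$ for all $i,j$, where $0<\theta<1/2$. By Proposition \ref{p:lin}, $\kappa(\{j\})=\xi(1+r)$ with $r=1-e^{-\theta(1+r)}>0$, while $\kappa(\{1,2\})=2\xi$. Suppose that $\xi<\beta<\xi(1+r)$. Theorem \ref{th:dec}, with one nonzero $\tau_j$, shows that the characteristic function of $Y^j$ is $O(|\zeta|^{-\xi(1+r)/\beta+\eps})$. So each $Y^j$ has a bounded continuous density. But $s_\infty<0$, and their joint density is unbounded.

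\paragraph{A fully connected network.}
In Theorem \ref{th:int}, take a linear process with all $\alpha_{ij}>0$ and $\beta_{ij}=\beta_i$, the $\beta_i$ being distinct. All $\tau_j(u)$ equal $\max_iu_i/\beta_i$, so \eqref{eq:crit} reads
\[
\sum_i\xi_i>\sum_i(1+k_i)\beta_i .
\]
In particular, $(X,\lambda)$ has a continuous density if and only if the sum of the baselines exceeds the sum of the decay rates. The interaction strengths play no role.

\section{Proof of main results}\label{sec:proofs}

In this section we use the results of Section \ref{sec:prob}, which are proved in Section \ref{sec:tech}.

\subsection{Proof of Theorem \ref{th:main}}

\begin{proof}
\emph{Sufficiency.} We use a Littlewood--Paley decomposition with one scale for each component, adapted to the flow. Choose $\psi_j\in C_c^\infty(\R^{d_j})$ equal to one near the origin. Put $\psi_{j,0}=\psi_j$ and
\[
\psi_{j,n}(\zeta^j)=\psi_j(e^{-nB_j^\top}\zeta^j)-\psi_j(e^{-(n-1)B_j^\top}\zeta^j),\qquad n\ge1 .
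\]
Define $\Psi_\tau$ by $\FF\Psi_\tau(\zeta)=\prod_j\psi_{j,\tau_j}(\zeta^j)$. For a small $c_0$ independent of $\tau$, this function is supported in $\Omega_\tau$. The sums of $\FF\Psi_\tau$ over $\{H\le n\}$ converge boundedly to one. Hence the corresponding sums of $\Psi_\tau*\nu$ converge to $\nu$ as tempered distributions, for every finite signed measure $\nu$.

We have $\Psi_\tau(y)=e^{\sum_j\tau_j\tr B_j}\,\Psi((e^{\tau_jB_j}y^j)_j)$, where $\Psi$ is one of $2^M$ fixed Schwartz functions. With $S_t$ as in \eqref{eq:K},
\[
\sum_j\tau_j\tr B_j=\int_0^H\tr(S_t)\,\dd t,\qquad
\|e^{\tau_jB_j}\|\le C(1+H)^D\exp\int_0^H\bar\beta(S_t)\,\dd t .
\]
Therefore, for $l\in\N$ and $1\le p\le\infty$,
\begin{equation}\label{eq:Psi}
\|\Psi_\tau\|_{W^{l,p}}\le C(1+H)^{lD}\exp\int_0^H\big[(1-1/p)\tr(S_t)+l\bar\beta(S_t)\big]\dd t .
\end{equation}

Split $\nu_\Theta=\nu'+\nu''$ as in Theorem \ref{th:dec}, and let $G$ be a derivative of order at most $l$ of $\Psi_\tau*\nu'$. The support of $\FF\Psi_\tau$ lies in a ball of radius $Ce^{CH}$, so Fourier inversion gives $\|G\|_\infty\le Ce^{(C_l-A)H}$, with $C_l$ independent of $A$. The moment bound on $\nu'$ gives $\int|y||G(y)|\dd y\le Ce^{C_lH}$. Splitting the integral at $|y|=e^{AH/(D+1)}$ yields $\|G\|_1\le Ce^{(C_l-A/(D+1))H}$. For large $A$, all $L^p$ norms of $G$ are thus at most $Ce^{-\kappa([M])H}\le Ce^{-\KK(\tau)}$. For $\nu''$ we use Young's inequality and \eqref{eq:Psi}. Altogether, for every $\eps>0$,
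\begin{equation}\label{eq:block}
\|\Psi_\tau*\nu_\Theta\|_{W^{l,p}}\le C\exp\Big(\eps H-\int_0^H\big[\kappa(S_t)-(1-1/p)\tr(S_t)-l\bar\beta(S_t)\big]\dd t\Big),
\end{equation}
uniformly in $|\Theta|\le\Xi$.

The set $S_t$ is nonempty for $t<H$. If $l<s_p$, the integrand is therefore bounded below by a positive constant, and \eqref{eq:block} is summable over $\tau\in\N^M$ for small $\eps$. By Lemma \ref{l:env}, this proves sufficiency in (i). It also proves sufficiency in (ii), because the terms of the series are smooth. Since $s_1>0$, the case $l=0$, $p=1$ shows that the density always exists. Finally, interpolation between consecutive integers shows that \eqref{eq:block}, with $p=\infty$ and $s$ in place of $l$, bounds the $C^s_b$ norm. This gives the positive part of (iii).

\emph{Necessity.} Fix $S\neq\emptyset$. Choose $j\in S$ and a unit vector $\mathsf e\in\R^{d_j}\subset\R^D$ with $B_j^\top\mathsf e=\bar\beta(S)\mathsf e$. By the spanning condition $\langle\mathsf e,c_j\rangle\ne0$, and we choose the sign of $\mathsf e$ to make it positive. Then $\langle\mathsf e,Y_t\rangle\ge e^{-\bar\beta(S)t}\langle\mathsf e,Y_0\rangle$. Letting $t\to\infty$ and using stationarity, we get $\langle\mathsf e,Y_0\rangle\ge0$ almost surely. So $g$ vanishes on $\{\langle\mathsf e,y\rangle<0\}$.

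Let $E_n$ be the set in \eqref{eq:mass} for $\tau=n\mathbf 1_S$. It lies in a fixed ball and has volume $Ce^{-n\tr(S)}$. It also lies in the slab $\Sigma_n=\{|\langle\mathsf e,y\rangle|\le C_0e^{-n\bar\beta(S)}\}$. By \eqref{eq:mass} and H\"older's inequality,
\begin{equation}\label{eq:nec}
ce^{-n\kappa(S)}\le Ce^{-n(1-1/p)\tr(S)}\|g\|_{L^p(E_n)} .
\end{equation}
Suppose that $g\in W^{k,p}$ with $p<\infty$. Since $g$ vanishes on one side of the slab, $k$ applications of the one-dimensional Poincar\'e inequality give
\[
\|g\|_{L^p(\Sigma_n)}\le Ce^{-nk\bar\beta(S)}\|\nabla^kg\|_{L^p(\Sigma_n)}=o(e^{-nk\bar\beta(S)}).
\]
With \eqref{eq:nec}, this forces the strict inequality $\kappa(S)>(1-1/p)\tr(S)+k\bar\beta(S)$.

If $g\in C^k$, its derivatives up to order $k$ vanish on the hyperplane $\{\langle\mathsf e,y\rangle=0\}$. Taylor's formula gives $\sup_{E_n}g=o(e^{-nk\bar\beta(S)})$, and we reach the same conclusion with $p=\infty$. If $g\in C^s_{\rm loc}$, the bound is $O(e^{-ns\bar\beta(S)})$, whence $\kappa(S)\ge\tr(S)+s\bar\beta(S)$. If $g\in L^\infty_{\rm loc}$, we get $\kappa(S)\ge\tr(S)$. As $S$ was arbitrary, the proof is complete.
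\end{proof}

\subsection{Proof of Theorem \ref{th:joint}}

\begin{proof}
Every section is absolutely continuous, so $\pi$ is absolutely continuous by Fubini's theorem. Put
\[
g_\tau(x,y)=(\Psi_\tau*\pi_x)(y)=\E\big[\bar p(X_0,x;N|_{(0,1]})\,\Psi_\tau(y-Y_1)\big].
\]
By Lemma \ref{l:env} and dominated convergence, $g_\tau$ is jointly continuous. Under Assumption \ref{ass:smooth} it is jointly $C^\infty$, and $\partial_x^mg_\tau(x,\cdot)=\Psi_\tau*\nu_\Theta$ with $\Theta=\partial_x^m\bar p(\cdot,x;\cdot)$. The bound \eqref{eq:block} and its H\"older version are uniform in $x$. Summing them over $\tau$ proves all the positive assertions.

Conversely, suppose that $\pi$ has a density $g\in C^k(\R^{1+D})$. Then $\pi_x(\dd y)=g(x,y)\dd y$ for almost every $x$, and Theorem \ref{th:main}(ii) gives $k<s_\infty$.
\end{proof}

\subsection{Proof of Proposition \ref{p:lin}}

\begin{proof}
We use the stationary solution given by the Poisson cluster representation \cite{HO}. Let $\mathcal C_i$ be the set of times of the points with type in $S$, in a cluster whose root has type $i$ and time $0$. The Poisson void formula gives
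\[
-\log\PP\big(N^j(0,t]=0,\ j\in S\big)=\sum_i\xi_i\,\E\,\mathrm{Leb}\Big(\bigcup_{s\in\mathcal C_i}(-s,t-s]\Big).
\]
After division by $t$, the Lebesgue measure tends to $\mathbf 1_{\{\mathcal C_i\ne\emptyset\}}$ and is bounded by the size of the cluster, which is integrable. So $\kappa(S)=\sum_i\xi_ir_i$ with $r_i=\PP(\mathcal C_i\ne\emptyset)$. A point of type $j$ has a Poisson number of children of type $i$, with mean $\Gamma_{ij}$. This gives the stated equations. Two solutions satisfy $|r-r'|\le\Gamma^\top|r-r'|$ coordinatewise, so they are equal.
\end{proof}

\subsection{Proof of Theorem \ref{th:int}}

\begin{proof}
Use the coordinates $Y^{ij}_t=\int_{-\infty}^te^{-\beta_{ij}(t-s)}\dd N^j_s$ for $\alpha_{ij}>0$. Then $B_j$ is diagonal with distinct entries and $c_j=(1,\dots,1)$, so Assumption \ref{ass:mem} holds. Also $U_i=\sum_j\alpha_{ij}Y_0^{ij}\ge0$. Let $\nu$ be the law of $Y_0$ or a section, and let $\mu$ be its image under this linear map.

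Assume \eqref{eq:crit}. We have $\FF\mu(v)=\FF\nu(\zeta)$ with $\zeta^{ij}=\alpha_{ij}v_i$. Put $u_i=\log^+|v_i|$ and $\tau_j=\lfloor\tau_j(u)\rfloor$. If $\tau_j\ge1$ and $i$ attains the maximum defining $\tau_j(u)$, then $e^{-\tau_j\beta_{ij}}|\zeta^{ij}|\ge\alpha_{ij}$. So $\zeta\in\Omega_\tau$, with $c_0$ the smallest positive $\alpha_{ij}$. By homogeneity and compactness, the two sides of \eqref{eq:crit} differ by at least $2c\sum_iu_i$ for some $c>0$. Theorem \ref{th:dec} with small $\eps$ now gives, uniformly in $x$,
\[
|\FF\mu(v)|\le C\prod_i(1\vee|v_i|)^{-1-k_i-c}.
\]
Fourier inversion proves sufficiency. It also gives joint continuity of the density of $(X_0,U)$, since $x\mapsto\FF\pi_x(\zeta)$ is continuous by Lemma \ref{l:env}.

Conversely, suppose that $G=\partial_1^{k_1}\cdots\partial_M^{k_M}\mu$ is continuous. Both $\mu$ and $G$ are supported in $\R_+^M$, so $\mu$ has a density obtained by integrating $G$ from zero, $k_i$ times in the $i$th variable. Fix $u\in\R_+^M\setminus\{0\}$ and let $R_n=\prod_i[0,Ce^{-nu_i}]$. These boxes are bounded and shrink to a subset of the boundary of $\R_+^M$, where $G=0$. Hence
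\[
\mu(R_n)\le Ce^{-n\sum_i(1+k_i)u_i}\sup_{R_n}|G|=o\big(e^{-n\sum_i(1+k_i)u_i}\big).
\]
For $\tau_j=\lceil n\tau_j(u)\rceil$, every $y\in E_\tau$ satisfies $|y^{ij}|\le C_0e^{-nu_i}$. If the constant defining $R_n$ is large enough, \eqref{eq:mass} gives $\mu(R_n)\ge ce^{-n\KK(\tau(u))}$, and \eqref{eq:crit} follows. If $(X_0,U)$ has a continuous density, this argument applies to almost every section, with all $k_i=0$.
\end{proof}

\subsection{Proof of Corollary \ref{c:rate}}

\begin{proof}
Fix a non-integer $s\in(0,s_\infty)$ and an integer $m\ge2/\eps$. Take $h_x=T^{-\eps/3}$, $h_y=T^{-1/(2s+D-1)}$, and a kernel whose moments of orders $1,\dots,\max(m,\lceil s\rceil)$ vanish. By Theorem \ref{th:joint} and Taylor's formula in each variable, the bias is $O(h_x^m+h_y^s)$.

Write $\widehat\pi=T^{-1}\int_0^TG(Z_t)\dd t$ and $I=\int_0^1|G(Z_t)|\dd t$. Since the density is bounded, $\E I\le C$. On the support of $G$ we have $|\ell(y)-\ell(y^*)|\le Ch_y$, and $\ell(y^*)>0$. Between jumps, $\log\ell(Y_t)$ decreases at speed at least $\gamma$. For large $T$, the process therefore spends time at most $Ch_y$ in that support between consecutive jumps, and
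\[
I\le C(1+\bar N_1)h_x^{-1}h_y^{1-D}.
\]
We distinguish whether $\bar N_1$ exceeds a large multiple of $\log T$ and use its exponential moment. This gives $\E I^2\le Ch_x^{-1}h_y^{1-D}\log T$.

Cut $[0,T]$ into unit blocks. The covariance of the integrals over two blocks at distance $n$ is at most $\E I^2$. By mixing, it is also at most $C\|G\|_\infty^2e^{-cn}$. We use the first bound up to a large multiple of $\log T$ and the second beyond. The variance of $\widehat\pi$ is then at most $C(\log T)^2/(Th_xh_y^{D-1})$. The result follows on taking $s$ close to $s_\infty$.
\end{proof}

\section{Proof of technical results}\label{sec:tech}

We use the likelihood formula for point processes \cite{Jac}. Under $\PP_y$, the configuration $\omega=\{(t_k,j_k)\}$ of $N$ on $(0,t]$ has the density
\begin{equation}\label{eq:lik}
\LL_y(\omega)=\prod_kf_{j_k}(Y_{t_k-})\,\exp\Big(-\int_0^t\sum_if_i(Y_s)\,\dd s\Big).
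\end{equation}
The reference measure $\dd\omega$ is Lebesgue measure on the ordered times and counting measure on their number and types. The functions $f_i$ and $\log f_i$ have bounded derivatives of every order $\ge1$. We also have
\begin{equation}\label{eq:dom}
|Y_t|+\sum_if_i(Y_t)\le C(1+|Y_0|+\bar N_t),
\end{equation}
which rules out explosion.

\subsection{Proof of Lemma \ref{l:mom}}

\begin{proof}
Let $v^\top=\mathbf 1^\top(I-\Gamma)^{-1}$. Then $v_j\ge1$ and $\sum_iv_i\Gamma_{ij}=v_j-1$. Put
\[
g(y)=\sum_iv_iL_i|\langle w_i,y\rangle|,\qquad\ell_0(y)=\int_0^\infty\big(g(e^{-tB}y)+\eta'|e^{-tB}y|\big)\dd t .
\]
This is a norm, and $\ell_0(c_j)\le v_j-1/2$ for small $\eta'>0$. Along the flow, its derivative is $-g(y)-\eta'|y|\le-g(y)-\gamma\ell_0(y)$ for some $\gamma\in(0,1)$. This proves the contraction property.

Choose first $\theta>0$ and then $\eta>0$ so small that $\eta\le(1-\eta)\gamma$ and
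\[
e^{\theta(v_j-1/2)+\eta}-1\le\theta(1-\eta)v_j\qquad\text{for all }j .
\]
For $t\in[0,1]$ let $\Phi_t=\theta(1-\eta+\eta t)\ell_0(Y_t)+\eta\bar N_t$. Between jumps, $\dot\Phi_t\le-\theta(1-\eta)g(Y_t)$. A jump of type $j$ increases $e^{\Phi}$ by a relative amount of at most $\theta(1-\eta)v_j$, and $\sum_jv_jf_j\le C+g$. Hence $e^{\Phi_t-Ct}$ is a nonnegative local supermartingale, which gives \eqref{eq:lyap} with $\ell=\theta\ell_0$.

In particular $\E_yV(Y_1)\le V(y)/2+C$, so $\E_yV(Y_n)\le2^{-n}V(y)+2C$. By stationarity, $\E[V(Y_0)\wedge R]\le\E[(2^{-n}V(Y_0)+2C)\wedge R]$. Letting $n\to\infty$ and then $R\to\infty$ shows that $\E V(Y_0)<\infty$. Then $\E e^{\eta\bar N_1}<\infty$ by \eqref{eq:lyap}.

Let $m(t)$ be the left side of \eqref{eq:Xmom}. Between jumps, It\^o's formula and Assumption \ref{ass:X} give $(m^n)'\le-n\rho m^n+C_nm^{n-1}$, so $m'\le-\rho m+C_n$. At a jump, $m$ increases by at most $\max_j\|a_j\|_\infty$, by Minkowski's inequality. This proves \eqref{eq:Xmom}. In the stationary regime the integral in \eqref{eq:Xmom} has moments bounded in $t$, and the same truncation shows that $X_0$ has all moments. The Burkholder--Davis--Gundy and Gronwall inequalities extend this to $\sup_{t\le1}|X_t|$.
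\end{proof}

\subsection{Proof of Theorem \ref{th:sil}}

\begin{proof}
Fix $S\ne\emptyset$. For $n\in\N$, let $\mathcal S_n$ be the event that $S$ is silent on $(0,n]$, and put
\[
q(n)=\sup_y\frac{\E_y[V(Y_n);\mathcal S_n]}{V(y)} .
\]
This sequence is bounded by Lemma \ref{l:mom}, and it is submultiplicative by the Markov property. Starting from $y=0$ and forbidding all jumps gives $q(n)\ge e^{-n\sum_i\phi_i(0)}$. By Fekete's lemma, $\kappa:=-\lim n^{-1}\log q(n)$ exists in $[0,\infty)$, and
\begin{equation}\label{eq:fek}
q(n)\ge e^{-\kappa n}\qquad\text{for all }n .
\end{equation}
For $1\le k\le n$ write $k^*=\min(k,n+1-k)$, and define
\[
\mathcal E_{n,R}=\mathcal S_n\cap\{\bar N(k-1,k]\le Rk^*\text{ for all }1\le k\le n\}.
\]
On this event,
\begin{equation}\label{eq:ends}
\int_0^n\big(e^{-\gamma s}+e^{-\rho(n-s)}\big)\dd\bar N_s\le CR,\qquad\ell(Y_n)\le e^{-\gamma}\ell(Y_0)+CR .
\end{equation}
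In particular, if $r$ is large enough in terms of $R$, then $\ell(Y_0)\le r$ implies $\ell(Y_n)\le r$ on $\mathcal E_{n,R}$.

\medskip\noindent\emph{Step 1: localization.} We claim that for every $\Lambda\ge1$ there is $R$, and for every $r$ there is $c>0$, with the following property. If $n\ge1$ satisfies
\begin{equation}\label{eq:rec}
q(m)\le\Lambda^{n-m}q(n)\qquad(0\le m\le n),
\end{equation}
then
\begin{equation}\label{eq:loc}
\PP_y(\mathcal E_{n,R})\ge c\,q(n)\qquad\text{whenever }\ell(y)\le r .
\end{equation}

Choose $y_0$ with $\E_{y_0}[V(Y_n);\mathcal S_n]\ge q(n)V(y_0)/2$. By the Markov property at time one, \eqref{eq:lyap} and \eqref{eq:rec}, the left side is at most $C\Lambda q(n)V(y_0)^{1-\eta}$. So $\ell(y_0)$ is bounded in terms of $\Lambda$. Next, the Markov property at times $k$ and $k-1$, together with \eqref{eq:lyap}, gives
\[
\E_{y_0}\big[V(Y_n);\mathcal S_n,\ \bar N(k-1,k]>Rk^*\big]\le Ce^{-\eta Rk^*}q(k-1)q(n-k)V(y_0).
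\]
The integers $k-1$ and $n-k$ are $k^*-1$ and $n-k^*$ in some order. Hence $q(k-1)q(n-k)\le q(1)^{k^*-1}\Lambda^{k^*}q(n)$. Each value of $k^*$ occurs at most twice, so for large $R$ these bounds sum to at most $q(n)V(y_0)/4$. Since $V(Y_n)\le e^{CR}V(y_0)$ on $\mathcal E_{n,R}$, we obtain $\PP_{y_0}(\mathcal E_{n,R})\ge cq(n)$.

For a given configuration, the paths started at $y$ and $y_0$ differ by $e^{-tB}(y-y_0)$. By \eqref{eq:lik},
\[
|\log\LL_y-\log\LL_{y_0}|\le C\ell(y-y_0)\Big(1+\int_0^ne^{-\gamma s}\dd\bar N_s\Big).
\]
By \eqref{eq:ends}, this is bounded on $\mathcal E_{n,R}$ independently of $n$. This proves \eqref{eq:loc}.

\medskip\noindent\emph{Step 2: record times.} Let $u(n)=e^{(\kappa+1)n}q(n)$, so that $u(n)\ge e^n$. Call $n\ge1$ a record if $u(n)\ge u(m)$ for all $m\le n$. There are infinitely many records, and each satisfies \eqref{eq:rec} with $\Lambda=e^{\kappa+1}$. Take the corresponding $R$, and $r$ as after \eqref{eq:ends}. Starting from $y=0$ and concatenating the events of Step 1, we get
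\[
q(n_1+\dots+n_l)\ge\prod_{i=1}^lc\,q(n_i)\qquad\text{for all records }n_1,\dots,n_l .
\]
Taking all $n_i=n$ and letting $l\to\infty$ gives $q(n)\le e^{-\kappa n}/c$ for every record $n$.

Fix a record $n_0$ with $c^2e^{n_0}>1$. For any record $n$ we have $u(n+n_0)\ge c^2u(n)u(n_0)>u(n)$, so $(n,n+n_0]$ contains a record. Thus records have bounded gaps, and submultiplicativity yields
\begin{equation}\label{eq:up}
\E_y[V(Y_n);\mathcal S_n]\le Ce^{-\kappa n}V(y)\qquad\text{for all }n\text{ and }y .
\end{equation}
Together with \eqref{eq:fek}, this shows that every $n\ge1$ satisfies \eqref{eq:rec}, with a larger $\Lambda$. Applying Step 1 again, we find $R$ such that, for every $r$,
\begin{equation}\label{eq:low}
\PP_y(\mathcal E_{n,R})\ge c_re^{-\kappa n}\qquad(n\ge1,\ \ell(y)\le r).
\end{equation}
The events increase with $R$, so one $R$ serves for all $S$.

Integrating \eqref{eq:up} and \eqref{eq:low} against any stationary law of $Y$ gives $ce^{-\kappa n}\le\PP(\mathcal S_n)\le Ce^{-\kappa n}$. By monotonicity in time, the limit \eqref{eq:kappa} exists and equals $\kappa$. It is at least $\sum_{j\in S}\inf\phi_j>0$. For $S=[M]$, taking $y=0$ in the two bounds gives $\kappa=\sum_i\phi_i(0)$. Note also that \eqref{eq:up} holds for $S=\emptyset$ with $\kappa=0$, by Lemma \ref{l:mom}.

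\medskip\noindent\emph{Step 3: silences of different lengths.} Cut $(0,H]$ at the points $H-\tau_j$. This gives at most $M$ intervals $(t,t']$, and on each of them the set required to be silent is $S=\{j:H-\tau_j\le t\}$. The numbers $(t'-t)\kappa(S)$ sum to $\KK(\tau)$. Iterating \eqref{eq:up} gives the upper bound in \eqref{eq:sil}.

For the lower bounds take $r$ large. Require that $\ell(Y_0)\le r$ and $|X_0|\le r$, that the shifted event $\mathcal E_{t'-t,R}$ occurs on each interval, and that $(H,H+1]$ contains no jump. By \eqref{eq:ends}, $\ell(Y)\le r$ at all the endpoints of the intervals. By \eqref{eq:low}, the whole event therefore has probability at least $ce^{-\KK(\tau)}$, which proves \eqref{eq:sil}. On this event $e^{\tau_jB_j}Y^j_{H+1}=e^{-B_j}Y^j_{H-\tau_j}$ is bounded, so $Y_{H+1}\in E_\tau$. This proves \eqref{eq:mass} for the law of $Y$.

On the same event, \eqref{eq:Xmom} and \eqref{eq:ends} show that $|X_H|\le C$ with conditional probability at least $1/2$ given $(Z_0,N)$. We shift \eqref{eq:sec} by $H$. The weight on our event is then $p_1(X_H,x)$, and \eqref{eq:heat} proves \eqref{eq:mass} for $\pi_x$.
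\end{proof}

\subsection{Proof of Lemma \ref{l:env}}

\begin{proof}
Let $n=m+1$. The points of $\omega$ cut $(0,1]$ into intervals. Let $\Delta$ be the largest length among the last $n$ of them, or among all of them if there are fewer. We show that $\Xi=C\Delta^{-n/2}$ is suitable.

For $m=0$, the bound and the continuity follow from \eqref{eq:heat}. This use of the time since the last jump is taken from \cite{ADGL}.

Under Assumption \ref{ass:smooth}, densities evolve between jumps by the semigroup $P_t^*$ with generator
\[
\tfrac12\sigma^2\partial_x^2+((\sigma^2)'-b)\partial_x+\tfrac12(\sigma^2)''-b' .
\]
This is the Feynman--Kac semigroup of a uniformly elliptic diffusion. The potential is bounded, and all coefficients have bounded derivatives of every order $\ge1$. We use the standard estimates that follow from differentiating the stochastic flow and from the Bismut--Elworthy--Li formula \cite{EL}: for $0<t\le1$,
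\[
\|P^*_tg\|_{C^m_b}\le C\|g\|_{C^m_b},\qquad\|P_t^*g\|_{C_b^m}\le Ct^{-m/2}\|g\|_\infty .
\]
Apply \eqref{eq:heat} on the first half of the interval of length $\Delta$, and the second estimate on the other half. At the end of that interval, the conditional density of $X$ has $C_b^m$ norm at most $C\Delta^{-n/2}$. It then undergoes at most $m$ diffusion steps and $m$ changes of variable $x\mapsto x+a_j(x)$. Each is bounded on $C_b^m$, which gives the bound on $\bar p$.

If $\Delta<t<1/n$, then $(1-nt,1]$ contains at least $n$ points. By \eqref{eq:dom}, the points of $\bar N$ can be embedded in those of a birth process with rate $C(1+|y|+k)$ in state $k$. The latter is a mixed Poisson process with intensity $C e^{Cs}$ times a Gamma variable of shape $1+|y|$ and unit scale. Its $n$th factorial moment gives $\PP_y(\Delta<t)\le C(1+|y|)^nt^n$. Hence $\E_y\Delta^{-3n/4}\le C(1+|y|)^n$.
\end{proof}

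\subsection{Two analytic lemmas}

A \emph{cell} is an interval $(l\delta,(l+1)\delta]$ with $l\in\mathbb Z$. The first lemma bounds the number of cells where the phase is nearly stationary, uniformly in the frequency.

\begin{lemme}\label{l:phase}
There are $K_0\in\N$ and $\delta_0>0$ with the following property. Let $j\in[M]$, $v_0\in\R^{d_j}\setminus\{0\}$ and $\delta\le\delta_0$. Put $v(u)=e^{uB_j^\top}v_0$ and $\varphi(u)=\langle v(u),c_j\rangle$. With fewer than $K_0$ exceptions, every cell $J$ satisfies
\[
\Big|\int_Je^{i\varphi}\psi\Big|\le C_n\big(\delta^{2D}\inf_J|v|\big)^{-n}\sum_{k\le n}\int_J|\psi^{(k)}|
\]
for all $n$ and all smooth $\psi$ supported in the interior of $J$. The constants $C_n$ do not depend on $v_0$, $\delta$ or $J$.
\end{lemme}

\begin{proof}
We have $\varphi^{(k)}=\langle v,B_j^kc_j\rangle$. Since $B_j$ is invertible, Assumption \ref{ass:mem} gives
\begin{equation}\label{eq:nondeg}
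|\varphi^{(k)}|\le C_k|v|,\qquad\max_{1\le k\le d_j}|\varphi^{(k)}|\ge c|v| .
\end{equation}
Let $O=\{u:|\varphi'(u)|<\delta^D|v(u)|\}$. The function $\varphi'^2-\delta^{2D}|v|^2$ has the form $\sum_lQ_l(u)e^{\mu_lu}$. Here the $\mu_l$ are real, and their number and the degrees of the polynomials $Q_l$ are bounded in terms of $D$. By Rolle's theorem, such a function either vanishes identically or has fewer than $\sum_l(1+\deg Q_l)$ real zeros. So $O$ has a bounded number of components.

Suppose that $O$ contains an interval $[u_0,u_0+\delta]$. The Taylor polynomial of $\varphi'$ of degree $d_j-1$ at $u_0$ is then bounded there by $C\delta^{d_j}|v(u_0)|$. Equivalence of norms on polynomials gives $|\varphi^{(k+1)}(u_0)|\le C\delta^{d_j-k}|v(u_0)|$ for $0\le k<d_j$. For small $\delta$ this contradicts \eqref{eq:nondeg}. So each component of $O$ meets at most two cells, and we declare these cells exceptional.

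On any other cell, $|(1/\varphi')^{(k)}|\le C_k\delta^{-D(k+1)}/|v|$. Integrate by parts $n$ times, using $e^{i\varphi}=(i\varphi')^{-1}(e^{i\varphi})'$. Each resulting term is a derivative of $\psi$ times $n$ factors $(1/\varphi')^{(k_i)}$ with $\sum_ik_i\le n$. This gives the bound.
\end{proof}

The second lemma allows us to move a jump of $X$ in time without differentiating $a_j$. For $R\ge1$ let $b_R(x)=b((-R)\vee(x\wedge R))$. Let $P^R_t$ be the semigroup of the diffusion with coefficients $b_R$ and $\sigma$.

\begin{lemme}\label{l:an}
As an operator on finite signed measures with the total variation norm, $P^R_t$ is $C^\infty$ in $t>0$. Moreover $\|\partial_t^nP_t^R\|\le C_nR^{2n}$ for $t\ge R^{-2}$, with $C_n$ independent of $R$.
\end{lemme}

\begin{proof}
By duality it suffices to work on $C_0(\R)$. The operator $A_0=\frac12\sigma^2\partial_x^2$ generates an analytic semigroup there \cite{Ste}. Precisely, $\|(z-A_0)^{-1}\|\le C/|z|$ for $|z|\ge C$ and $|\arg z|\le\pi/2+c$. Consequently $\|\partial_x^2(z-A_0)^{-1}\|\le C$, and Landau's inequality $\|g'\|_\infty^2\le4\|g\|_\infty\|g''\|_\infty$ gives $\|\partial_x(z-A_0)^{-1}\|\le C|z|^{-1/2}$.

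Since $|b_R|\le CR$, a Neumann series shows that $A_R=A_0+b_R\partial_x$ satisfies $\|(z-A_R)^{-1}\|\le2C/|z|$ in the same sector for $|z|\ge C'R^2$. Thus $R^{-2}A_R$ is sectorial with constants independent of $R$. The contour formula for its semigroup at time one gives $\|A_R^nP^R_{R^{-2}}\|\le C_nR^{2n}$. The bound extends to later times because $P_t^R$ is a contraction.
\end{proof}

\subsection{Proof of Theorem \ref{th:dec}}

\begin{proof}
For bounded $H$ we take $\nu'=0$. So let $H$ be large, and let $\eps<1$. It suffices to obtain $e^{C\eps H}$ in place of $e^{\eps H}$, with $C$ depending only on the model. Write $\Xi_H$ for $\Xi$ evaluated on the shifted configuration $N|_{(H,H+1]}$, and $\Theta_H$ for $\Theta$ evaluated on $X_H$ and that configuration. By stationarity, $\nu_\Theta(\dd y)=\E[\Theta_H;Y_{H+1}\in\dd y]$. Also $\E\,\Xi_H^{3/2}\le C$.

\medskip\noindent\emph{Step 1: the decomposition.} Set
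\[
\tau_j'=(\tau_j-\lceil\eps H\rceil)^+,\qquad I_j=(H-\tau'_j,H],\qquad\eps'=\frac{\gamma\eps}{4D+4},\qquad\delta=\frac1{\lceil e^{\eps'H}\rceil}.
\]
Each $I_j$ is a union of cells. Choose a smooth $\delta$-periodic function $\chi$ with values in $[0,1]$ and $|\chi^{(k)}|\le C_k\delta^{-2k}$. We take it to vanish within distance $\delta^2$ of $\delta\mathbb Z$, and to equal one at distance at least $2\delta^2$. Using independent extra randomness, we \emph{select} each point $t$ of $\bar N$ with probability $\chi(t)$.

A cell in $(0,H]$ is \emph{$j$-clean} if it contains exactly one point of $\bar N$, and that point has type $j$ and is selected. It is \emph{dirty} if it is nonempty and not $j$-clean for any $j$. Let $G$ be the event that, for some $j$, the interval $I_j$ contains at least $K_0$ cells that are $j$-clean. Define
\[
\nu'(\dd y)=\E[\Theta_H;G,\ Y_{H+1}\in\dd y],\qquad\nu''=\nu_\Theta-\nu' .
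\]
This splitting does not depend on the frequency. The moment bound on $\nu'$ follows from H\"older's inequality and Lemma \ref{l:mom}.

\medskip\noindent\emph{Step 2: the mass of $\nu''$.} Let $\mathcal D$ be the event that at least $K_1$ cells are dirty, with $K_1$ to be chosen. By \eqref{eq:dom}, applied on each unit interval, and by Lemma \ref{l:mom}, all intensities stay below $H^2$ on $[0,H]$ except with probability $CHe^{-cH^2}$. When they do, the thinning construction places the points of $\bar N$ among those of a Poisson process of rate $MH^2$.

A dirty cell then contains two points of this Poisson process, or one within $2\delta^2$ of an endpoint. These events are independent over the $H/\delta$ cells, and each has probability at most $CH^4\delta^2$. Hence
\[
\PP(\mathcal D)\le CHe^{-cH^2}+(CH^5\delta)^{K_1}.
\]
Fix $K_1>3\kappa([M])/\eps'$. By H\"older's inequality, $\E[\Xi_H;\mathcal D]\le C\PP(\mathcal D)^{1/3}\le Ce^{-\KK(\tau)}$.

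On $G^c\setminus\mathcal D$, the points of type $j$ in $I_j$ occupy fewer than $K_0+K_1$ cells, for every $j$. So there is a union $\mathcal U$ of at most $K_2=M(K_0+K_1)$ intervals $(k-1,k]\subset(0,H]$ such that
\[
N^j(I_j\setminus\mathcal U)=0\qquad\text{for all }j .
\]
There are at most $(1+H)^{K_2}$ choices of $\mathcal U$. Fix one, and cut $(0,H]$ at the endpoints of $\mathcal U$ and of the $I_j$. This produces a bounded number of pieces, and on each a fixed set of components, possibly empty, is required to be silent. The conditional expectation of $\Xi_H$ given the past at time $H$ is at most $CV(Y_H)$. Iterating \eqref{eq:up} therefore gives
\[
\E\big[\Xi_H;\ N^j(I_j\setminus\mathcal U)=0\text{ for all }j\big]\le Ce^{-\KK(\tau')+K_2\kappa([M])}\,\E V(Y_0).
\]
Since $\KK(\tau')\ge\KK(\tau)-\kappa([M])\lceil\eps H\rceil$, we conclude that
\[
\|\nu''\|_{\rm TV}\le\E[\Xi_H;G^c]\le C(1+H)^{K_2}e^{-\KK(\tau)+\kappa([M])\eps H}.
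\]
The constant $K_2$ does not depend on $H$, so this is the required bound.

\medskip\noindent\emph{Step 3: truncation of the drift.} Let $R=1/\delta$. Let $\tilde X$ solve \eqref{eq:X} with $b_R$ in place of $b$, with the same initial value and noises. Define $\tilde\Theta_H$ like $\Theta_H$, with $\tilde X_H$ in place of $X_H$. The two solutions coincide on $[0,H]$ unless $\sup_{[0,H]}|X|\ge R$. By Lemma \ref{l:mom}, this event has probability at most $C_nH\delta^n$ for every $n$. Hence
\[
\E|\Theta_H-\tilde\Theta_H|\le C_n(H\delta^n)^{1/3}\le Ce^{-AH}
\]
for large $n$. It remains to bound $\E[e^{i\langle\zeta,Y_{H+1}\rangle}\tilde\Theta_H;G]$ for $\zeta\in\Omega_\tau$.

\medskip\noindent\emph{Step 4: integration over one jump time.} Fix $\zeta\in\Omega_\tau$. A jump of type $j$ at time $u$ contributes $\varphi_j(u)=\langle v_j(u),c_j\rangle$ to $\langle\zeta,Y_{H+1}\rangle$, where $v_j(u)=e^{-(H+1-u)B_j^\top}\zeta^j$. If $u\in I_j$, then $\tau_j\ge1$ and
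\[
v_j(u)=e^{tB_j^\top}e^{-\tau_jB_j^\top}\zeta^j\qquad\text{with }t=u-H-1+\tau_j\ge\lceil\eps H\rceil-1 .
\]
Since $\|e^{-tB}\|\le Ce^{-\gamma t}$, we get $|v_j|\ge ce^{\gamma\eps H}$ on $I_j$.

On $G$ there is a pair $(j,J)$ such that the cell $J\subset I_j$ is $j$-clean and is not exceptional for $\varphi_j$ in the sense of Lemma \ref{l:phase}. Order the pairs in any fixed way, and let $G_{j,J}$ be the part of $G$ on which $(j,J)$ is the first such pair. These events partition $G$, and there are at most $MH/\delta$ of them.

The event $G_{j,J}$ is the intersection of $\{J\text{ is }j\text{-clean}\}$ with an event determined by the points and selections in the other cells. Its conditional probability given $(Z_0,N,W)$ is zero unless $J$ contains a single point $(u,j)$. In that case it equals $\chi(u)\varrho(\omega^\circ)$, where $\omega^\circ$ is the configuration on $(0,H+1]\setminus J$ and $0\le\varrho\le1$. By \eqref{eq:lik},
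\begin{multline}\label{eq:fub}
\E\big[e^{i\langle\zeta,Y_{H+1}\rangle}\tilde\Theta_H;G_{j,J}\big]\\
=\int\pi(\dd x,\dd y)\int\dd\omega^\circ\,\varrho(\omega^\circ)\,e^{i\langle\zeta,Y^\circ_{H+1}\rangle}\int_Je^{i\varphi_j(u)}\chi(u)\LL(u)F(u)\,\dd u .
\end{multline}
Here $Y^\circ$ is the memory path started at $y$ and driven by $\omega^\circ$, and $\LL(u)=\LL_y(\omega^\circ\cup\{(u,j)\})$. The function $F(u)$ is the conditional expectation of $\tilde\Theta_H$ given $X_0=x$ and this configuration.

We now bound the derivatives of $\LL$ and $F$. Put $\mathcal N=2+|y|+\#\omega^\circ$. The memory path is
\[
Y_s=Y_s^\circ+\mathbf 1_{\{s\ge u\}}e^{-(s-u)B}c_j ,
\]
and $u$ crosses no other point as it moves in $J$. The function $\log\LL(u)$ has three kinds of terms that depend on $u$.
\begin{itemize}
\item The term $\log f_j(Y_u^\circ)$ has $k$th derivative $O(\mathcal N^k)$, because $\dot Y^\circ=-BY^\circ$ on $J$ and $|Y^\circ|\le C\mathcal N$.
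\item Each later point contributes a term with bounded derivatives.
\item Differentiating the integral in \eqref{eq:lik} $k$ times gives boundary terms at $s=u$, which are $O(\mathcal N^k)$, and an integral whose integrand is $O(e^{-\gamma(s-u)})$.
\end{itemize}
Therefore $|\LL^{(k)}|\le C_k\mathcal N^k\LL$ on $J$. Next, with $J=(u_0,u_0+\delta]$,
\[
F(u)=\big(\mu_0\,P^R_{u-u_0}\,\mathcal J_j\,P^R_{u_0+\delta-u}\big)(g).
\]
Here $\mu_0$ is the conditional law of $\tilde X_{u_0}$, $\mathcal J_j$ is the push-forward by $x\mapsto x+a_j(x)$, and $g$ is a measurable function with $|g|\le\Xi_H$. Neither $\mu_0$ nor $g$ depends on $u$. On the support of $\chi$, both time arguments are at least $\delta^2=R^{-2}$. Lemma \ref{l:an} gives $|F^{(k)}|\le C_k\delta^{-2k}\Xi_H$ there.

By Lemma \ref{l:phase}, the inner integral in \eqref{eq:fub} is at most
\[
C_n\big(e^{\gamma\eps H}\delta^{2D+2}\big)^{-n}\mathcal N^n\,\Xi_H\int_J\LL(u)\,\dd u
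\]
in absolute value. Our choice of $\delta$ ensures that $e^{\gamma\eps H}\delta^{2D+2}\ge ce^{\gamma\eps H/2}$. The likelihood has reappeared, so the remaining integrals in \eqref{eq:fub} are bounded by
\[
\E\big[(2+|Y_0|+\bar N_{H+1})^n\,\Xi_H\big]\le C_nH^n .
\]
Summing over $(j,J)$, we obtain
\[
\big|\E[e^{i\langle\zeta,Y_{H+1}\rangle}\tilde\Theta_H;G]\big|\le C_nH^{n+1}\delta^{-1}e^{-n\gamma\eps H/2}.
\]
For $n$ large enough this is at most $Ce^{-AH}$, uniformly in $\zeta\in\Omega_\tau$ and $\Theta$. The last assertion of the theorem follows on taking $A=\kappa([M])$.
\end{proof}

\end{document}
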